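# Approximation Algorithms for Semi-random Directed Multicut

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the semi-random model of Makarychev, Makarychev and Vijayaraghavan from Multicut to Directed Multicut. The planted partition becomes a planted preorder on $n$ vertices. Arcs that respect the preorder are adversarial, and so are the demands, which must violate it. Every other arc appears with probability $\varepsilon$ and may then be deleted by the adversary.

We give a polynomial-time algorithm that, with high probability, finds a multicut whose size is a constant times the expected number of random arcs, plus $\tilde O(n^{4/3})$. In the worst case, only polynomial approximation factors are known for this problem.

We also show that, unless $NP\subseteq BPP$, the additive term cannot be lowered to $n^{1+o(1)}$, as it can for undirected graphs. If the adversary must fix her arcs in advance and cannot delete random arcs, we obtain a multicut of size $O((\varepsilon n^2+n\log n)\log^{3/2}n)$.

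## 1 Introduction

### 1.1 Overview

In Directed Multicut, we are given a simple digraph $G=(V,E)$ and a set of ordered pairs of vertices, called demands. The goal is to delete as few arcs as possible so that, for each demand $(s,t)$, no path leads from $s$ to $t$. The problem is far harder than its undirected counterpart. The best known approximation factor is $n^{1/3+o(1)}$ [5], and no $2^{\log^{1-\delta}n}$-approximation exists for any constant $\delta>0$ unless $NP\subseteq ZPP$ [8].

Makarychev, Makarychev and Vijayaraghavan [14] showed that undirected Multicut becomes easy when the edges of a planted solution are random, even if the rest of the graph is adversarial. Their method turns a polylogarithmic approximation factor into a constant one. We ask whether a random planted solution can also remove a *polynomial* factor.

Deleting edges from a graph leaves an equivalence relation, namely connectivity. Deleting arcs from a digraph leaves a preorder (a reflexive and transitive relation), namely reachability. So the directed version of the model of [14] should plant a preorder. For example, think of a system whose legitimate links respect an unknown security policy, and in which stray links appear by accident. We know some pairs that must not be connected, and we want to disconnect them.

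**Definition 1.1.** (SEMI-RANDOM MODEL FOR DIRECTED MULTICUT) *Let $|V|=n$ and $\varepsilon\in(0,1)$.*

1. *The adversary picks a preorder $\preceq$ on $V$. Let $E_K=\{(u,v):u\not\preceq v\}$.*
2. *Each pair of $E_K$ is placed in a set $E_R$ independently with probability $\varepsilon$.*
3. *After seeing $E_R$, the adversary picks any simple digraph $G=(V,E)$ with $E\cap E_K\subseteq E_R$, and any set of demands contained in $E_K$.*

*The algorithm receives $G$, the demands and $\varepsilon$. The planted cost is $\text{sr-cost}=\mathbb E|E_R|=\varepsilon|E_K|$.*

The arcs of $E\cap E_K$ form a multicut. As in [14], we compare our solutions with the planted cost and not with the optimum, which the adversary can make much smaller.

**Informal Theorem** (Theorem 3.3). *There is a polynomial-time algorithm that, with high probability, finds a multicut of size $O(\text{sr-cost})+n^{4/3}\log^{O(1)}n$.*

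Suppose that no equivalence class of $\preceq$ has more than $n/2$ vertices. Then $|E_K|\ge n^2/4$, so we are within a constant factor of the planted cost once the noise degree $\varepsilon n$ exceeds $n^{1/3}\log^{O(1)}n$. For undirected graphs, a polylogarithmic noise degree is enough [14]. For digraphs it is not.

**Informal Theorem** (Theorem 6.1). *Unless $NP\subseteq BPP$, for every $C$ there is a $\beta>0$ such that no polynomial-time algorithm finds multicuts of size $C\varepsilon n^2$ when $\varepsilon n=n^\beta$. Hence the guarantee $O(\text{sr-cost})+n^{1+o(1)}$ is impossible.*

The lower bound holds even for an *oblivious* adversary, who fixes her arcs first and deletes nothing (Definition 7.1). Against her, a polylogarithmic noise degree still gives a polylogarithmic factor relative to $\varepsilon n^2$.

**Informal Theorem** (Theorem 7.2). *Against an oblivious adversary, a polynomial-time algorithm finds a multicut of size $O((\varepsilon n^2+n\log n)\log^{3/2}n)$ with high probability.*

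We do not determine whether a constant factor depending on $\beta$ is achievable at noise degree $n^\beta$ for $0<\beta\le1/3$.

### 1.2 Prior Research

For undirected Multicut, the algorithm of [14] finds a solution of cost $O(\text{sr-cost}+n\log n(\log\log n)^2)$. Later work on Balanced Cut allowed permutation-invariant noise [16] and reduced the running time to nearly linear [9].

The closest directed result is in [15], which studies Minimum Feedback Arc Set. One of its models adds random backward arcs to an acyclic graph, which corresponds to a linear order $\preceq$. There, cost $O(\text{sr-cost})+n\,\mathrm{polylog}\,n$ is achievable. All of these problems have polylogarithmic worst-case approximations. We know of no earlier work on semi-random Directed Multicut.

The worst-case factor for Directed Multicut was brought down to $\tilde O(\sqrt n)$ by Cheriyan, Karloff and Rabani [7], to $O(\sqrt n)$ by Gupta [11], to $\tilde O(n^{11/23})$ by Agarwal, Alon and Charikar [1], and to $n^{1/3+o(1)}$ by Bodwin and Samborska [5]. Chuzhoy and Khanna [8] showed that the flow-cut gap is $\tilde\Omega(n^{1/7})$. For simple digraphs, Kortsarts, Kortsarz and Nutov [12] find a multicut of size $\tilde O((n\cdot OPT)^{2/3})$. In our model this gives $\tilde O(\varepsilon^{-1/3})\cdot\varepsilon n^2$. At $\varepsilon=n^{-1/2}$, for instance, that loses a factor of $n^{1/6}$, whereas we lose a constant.

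**Comparison of Techniques.** From [14] we take the plan of sparsifying the solution in phases before calling a worst-case algorithm, and the distinction between heavy and light vertices. In [14], a ball around a heavy vertex is cut off and needs no further attention. This fails in a digraph, where the vertices near a given vertex may be far from each other.

We also use region growing [13], a recursion on in-balls and out-balls like that of [3], and the round-or-cut use of the ellipsoid method [6]. Hitting large sets of intermediate vertices with a few pivots is an idea from the study of directed spanners [4]. Encoding constraints as demand paths, as we do in Section 6, is in the spirit of [8].

### 1.3 Our Techniques

Consider first an acyclic graph, laid out on $[0,1]$ in topological order. Let $g(e)$ be the distance that arc $e$ jumps. The jumps along a path sum to at most 1, so a fractional multicut $x$ can be rounded by deleting each arc with $x_e\ge g(e)$. This costs at most $\sum_e x_e/g(e)$. About a $\gamma$ fraction of random arcs jump by at most $\gamma$, so each of the $\log n$ scales of $\gamma$ contributes $\varepsilon n^2$. Section 7 is built on this observation.

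To get a constant factor, we must show that the scales become geometrically cheaper. We add constraints to the LP which say that $x$ is *spread*, as a random set of arcs is. After setting aside a little LP mass, every short stretch of a path with enough arcs then contains a heavy vertex, one that has many vertices close to it in both directions.

The main step is to combine many such vertices along one path. We measure closeness also by comparing *distance profiles*, that is, the distances to and from all other vertices. Profiles have bounded total variation along a short path. We deduce that most vertices near an early heavy vertex are close to most vertices near a later one. This produces so many close pairs that one of a few pivots lies near the path, and cutting around that pivot destroys the path.

As a result, deleting $O(q^7)$ times the current LP mass reduces the mass to about $\varepsilon n^2/q^8$. Since $7<8$, the costs of successive phases form a convergent series.

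**Organization.** Section 2 contains definitions. Section 3 states the sparsification theorem and derives the main result from it. Section 4 proves the sparsification theorem, and Section 5 proves the structural facts about spread solutions. Section 6 gives the lower bound, and Section 7 treats the oblivious adversary.

## 2 Preliminaries

Logarithms are binary unless written $\ln$. If $Y$ is a sum of independent indicator variables with mean at most $\mu$, then $\mathbb Ee^Y\le e^{2\mu}$, and so
$$\Pr(Y\ge2\mu+t)\le e^{-t}.\tag{1}$$

### 2.1 Multicuts and Quasi-metrics

A *demand path* is a path from $s$ to $t$ for some demand $(s,t)$. A *fractional multicut* is a vector $x\in\mathbb R_{\ge0}^E$ under which every demand path has length at least 1. We write $x(X)=\sum_{e\in X}x_e$ and $x(A,B)=x(E\cap(A\times B))$.

A *quasi-metric* is a map $d:V\times V\to[0,\infty]$ with $d(u,u)=0$ that satisfies the triangle inequality. It is *compatible* with $x$ if $d(u,v)\le x_{uv}$ for all arcs and $d(s,t)=1$ for all demands.

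**Lemma 2.1.** (PIVOT CUT) *Let $d$ be compatible with $x$, and let $z\in V$. In polynomial time we can find $F_z\subseteq E$ with $|F_z|\le10\,x(E)$ such that no demand path in $G-F_z$ contains vertices $u,v$ with $d(u,z)\le1/5$ and $d(z,v)\le1/5$.*

*Proof.* For $r$ uniform in $[1/5,2/5]$, an arc $e$ enters the ball $\{w:d(w,z)\le r\}$ with probability at most $5x_e$. Choose the best radius and delete the entering arcs. Do the same for the arcs leaving $\{w:d(z,w)\le r\}$. A surviving path through $u$ and $v$ starts in the first ball and ends in the second. Its ends are therefore at distance at most $4/5$, so they do not form a demand. □

We use the following worst-case result.

**Theorem 2.2.** (VARADARAJAN AND VENKATARAMAN [18]; SEE ALSO [12]) *If every demand path in a simple digraph has at least $L$ arcs, then a multicut of size $O((n/L)^2\log^2n)$ can be found in polynomial time.*

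### 2.2 Spread Solutions, Heavy Vertices and Chains

**Definition 2.3.** *A vector $x$ is $(\varepsilon,\Lambda)$-spread if for all $A,B\subseteq V$,*
$$x(A,B)\le\varepsilon|A||B|+\Lambda(|A|+|B|).\tag{2}$$

We will not need to test this property. We call an algorithm *certifying* if, for every input $x$, it either meets its stated guarantee or outputs a pair $(A,B)$ violating (2). Our algorithms are certifying because their analyses apply (2) only to polynomially many pairs, all of which they can compute.

The next definitions depend on a real $h\in[1,n]$ and an integer $\ell\ge1$, which will be clear from the context.

**Definition 2.4.** *Let $D$ be a quasi-metric. A vertex $v$ is $(D,\Delta)$-heavy if each of the sets $\{u:D(u,v)\le\Delta\}$ and $\{u:D(v,u)\le\Delta\}$ has at least $h$ vertices.*

*A $(D,r)$-chain is a sequence of vertices $w_1,\dots,w_{4\ell}$ such that $D(w_j,w_{j+1})\le r$ for all $j$, and $(w_{2i-1},w_{2i})\in E$ for $1\le i\le2\ell$. These $2\ell$ arcs are the arcs of the chain, and $w_{2\ell}$ is its center.*

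## 3 Directed Sparsification and Its Application

Our main technical result reduces the mass of a spread fractional multicut from order $\varepsilon n^2$ to nearly $\Lambda n$. We prove it in Section 4.

**Theorem 3.1.** (DIRECTED SPARSIFICATION) *There is an absolute constant $C_0$ such that the following holds for every fixed $\beta\in(0,1]$. Given a fractional multicut $x$ and parameters with $\Lambda n^{\beta-1}\le\varepsilon\le\Lambda$, a certifying polynomial-time algorithm finds*

- *a set $F\subseteq E$ with $|F|=O_\beta(\varepsilon n^2)$, and*
- *a fractional multicut $x'$ of $G-F$ of total mass $O_\beta(\Lambda n\log^{C_0}n)$.*

### 3.1 Rounding Spread Solutions

**Corollary 3.2.** *Given a fractional multicut $x$ of a simple digraph and $\Lambda\ge\max(1,\varepsilon)$, a certifying polynomial-time algorithm finds a multicut of size $O(\varepsilon n^2)+\Lambda n^{4/3}\log^{O(1)}n$.*

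*Proof.* Replace $\varepsilon$ by $\max(\varepsilon,\Lambda n^{-2/3})$, which only weakens (2), and apply Theorem 3.1 with $\beta=1/3$. Delete $F$ and all arcs with $x'_e\ge n^{-1/3}$. There are $O(\Lambda n^{4/3}\log^{C_0}n)$ arcs of the second kind. Each remaining demand path has more than $n^{1/3}$ arcs, so Theorem 2.2 finishes at cost $O(n^{4/3}\log^2n)$. □

### 3.2 Directed Multicut

**Theorem 3.3.** *There are an absolute constant $C$ and a polynomial-time algorithm with the following property. For every preorder and every $\varepsilon\in(0,1)$, with probability $1-o(1)$ over $E_R$, and for every graph and set of demands allowed by Definition 1.1, the algorithm returns a multicut of size at most*
$$C\cdot\text{sr-cost}+Cn^{4/3}\log^Cn.$$

Let $\Lambda=3\lceil\ln n\rceil$. The algorithm tries every $\kappa\in\{0,\dots,n^2\}$ as a guess for $|E_K|$. Let $\Phi_\kappa$ be the polytope of quasi-metrics $d:V\times V\to[0,1]$ such that $d(s,t)=1$ for every demand,
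$$\sum_{u,v\in V}d(u,v)\le\kappa,\qquad\sum_{(u,v)\in E}d(u,v)\le2\varepsilon\kappa+n,$$
and the restriction $x$ of $d$ to $E$ is $(2\varepsilon,\Lambda)$-spread.

---

**Directed Multicut Algorithm**

**Input:** a digraph $G$, demands, and $\varepsilon$.
**Output:** a multicut.

- For each $\kappa$, run the ellipsoid method on $\Phi_\kappa$. Answer a query point $d$ as follows.
  1. If $d$ violates a constraint other than (2), return that constraint.
  2. Pick $z$ with $\sum_v(d(z,v)+d(v,z))\le2\kappa/n$. Compute $F_z$ by Lemma 2.1, and let $V'=\{v:d(z,v)+d(v,z)>1/5\}$.
  3. Apply Corollary 3.2, with parameters $(2\varepsilon,\Lambda)$, to $(G-F_z)[V']$ and the demands inside $V'$.
  4. If it outputs a violated pair, return the corresponding constraint. Otherwise, record the union of its multicut with $F_z$ and stop this run.
- **return** the smallest recorded set, or $E$ if there is none.

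---

**Analysis.** The vertex $z$ exists by averaging. By Lemma 2.1, every demand path of $G-F_z$ lies inside $V'$, so every recorded set is a multicut. Also $|V'|\le\min(n,10\kappa/n)$, and hence $|V'|^2\le10\kappa$. The size of a recorded set is therefore at most
$$10(2\varepsilon\kappa+n)+O(\varepsilon\kappa)+n^{4/3}\log^{O(1)}n.$$

Let $\kappa=|E_K|$, and let $d^*$ be the indicator function of $E_K$. It is a quasi-metric because $\preceq$ is transitive. With probability $1-o(1)$, we have $|E_R|\le2\varepsilon\kappa+n$ by (1), and the indicator vector of $E_R$ is $(2\varepsilon,\Lambda)$-spread by Lemma 5.1. In that case $d^*\in\Phi_\kappa$, whatever the adversary does.

Every returned constraint is valid for $\Phi_\kappa$ and has polynomial encoding length. If all queries were answered with constraints, the ellipsoid method would conclude in polynomial time that $\Phi_\kappa$ is empty [10]. So the run for this $\kappa$ records a multicut. □

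## 4 Directed Sparsification Algorithm

The algorithm repeats the following step with growing values of $q$.

**Lemma 4.1.** (ONE PHASE) *Let $q\ge q_*$ be an integer, where $q_*$ is a large absolute constant. Put $k=q^8$, $h=n/k$ and $\ell=\lceil\log q\rceil$. Suppose that*
$$h\ge1\quad\text{and}\quad\Big(\frac{\varepsilon h}{2\Lambda}\Big)^{\ell}>n^2.\tag{3}$$
*Given a fractional multicut $x$, a certifying polynomial-time algorithm finds $F,X\subseteq E$ such that*

- $|F|=O(q^7)\,x(E)$;
- $x(X)=O(\ell^2\varepsilon n^2/q^8)$;
- *every demand path $P$ in $G-F$ has $x(P\cap X)\ge1/300$.*

*Proof of Theorem 3.1.* If $n$ is below a constant depending on $\beta$, return $F=\varnothing$ and $x'=x$, using (2) for $(V,V)$. Otherwise, let $Q=\varepsilon n/\Lambda\in[n^\beta,n]$, and put
$$q_0=\max(q_*,\lceil2^{5/\beta}\rceil),\qquad q_{\max}=\lfloor(Q/\log n)^{1/8}\rfloor.$$

Condition (3) holds for all $q\in[q_0,q_{\max}]$. Indeed, $h\ge1$, and $\varepsilon h/(2\Lambda)=Q/(2q^8)$. If $2q^8\le n^{\beta/2}$, this ratio is at least $n^{\beta/2}$, and $\ell\ge5/\beta$. If $2q^8>n^{\beta/2}$, the ratio is at least $\frac12\log n$, and $\ell=\Omega(\beta\log n)$.

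Let $x^0=x$ and $q_{t+1}=\min(\lceil q_t^{9/8}\rceil,q_{\max})$. In phase $t$, apply Lemma 4.1 to $x^t$ with $q=q_t$ and parameters $(300^t\varepsilon,300^t\Lambda)$. This scaling does not affect (3). Delete the resulting set $F$, and let $x^{t+1}$ equal $300x^t$ on $X\setminus F$ and zero elsewhere. Stop after the phase with $q_t=q_{\max}$.

Each $x^t$ is a fractional multicut of the current graph. Since $x^t\le300^tx$, a pair violated in phase $t$ is also violated by $x$. If no violated pair is found, then
$$x^{t+1}(E)=O\big(300^{t+1}\varepsilon n^2\log^2q_t/q_t^8\big).\tag{4}$$

Phase 0 deletes $O(q_0^7)\,x(E)=O_\beta(\varepsilon n^2)$ arcs. Since $q_{t+1}^7=O(q_t^{63/8})$, phase $t+1$ deletes
$$O\big(300^{t+1}q_t^{-1/8}\log^2q_t\big)\cdot\varepsilon n^2$$
arcs. Before the last phase we have $q_t\ge2^{(9/8)^t}$, so these bounds sum to $O(\varepsilon n^2)$. There are $O(\log\log n)$ phases, and $\varepsilon n^2/q_{\max}^8=O(\Lambda n\log n)$. By (4), the final mass is $\Lambda n\log^{O(1)}n$. □

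### 4.1 One Phase

We may assume $x(E)>0$, since otherwise there is no demand path. Let $d(u,v)$ be the minimum of 1 and the $x$-length of a shortest path from $u$ to $v$ in $G$. This quasi-metric is compatible with $x$, and it stays fixed during the phase.

We need two lemmas. Given $\Delta>0$, say that $v$ is *heavy in* $W\subseteq V$ if $v\in W$ and $v$ is $(d,\Delta)$-heavy when only vertices of $W$ are counted. Call $W$ *light* if no vertex is heavy in it. Call $W$ *tight* if $d(u,v)\le4\Delta$ for all $u,v\in W$. An arc is *backward* for an ordered partition if it goes from a later part to an earlier one.

**Lemma 4.2.** (Proved in Section 4.2.) *In polynomial time we can find an ordered partition $W_1,\dots,W_m$ of $V$ with $m\le2k+1$, in which every part is light or tight, and which has $O(\Delta^{-1}\log^2k)\,x(E)$ backward arcs.*

**Lemma 4.3.** (Proved in Section 5.) *Assume (3). Given a quasi-metric $D$ and $r>0$, a certifying polynomial-time algorithm finds $X\subseteq E$ with $x(X)\le16\ell^2\varepsilon hn$ such that the center of every $(D,r)$-chain with no arc in $X$ is $(D,2\ell r)$-heavy.*

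Set
$$\tau=q^{-7},\quad\Delta=4\ell^2\tau,\quad\delta=18\ell^2\tau,\quad M=\Big\lfloor\frac1{300\delta}\Big\rfloor,\quad r=\frac{40\ell}M,\quad a=\frac1{100}.$$
Say that a vertex $z$ *covers* a pair $(u,v)$ if $d(u,z)\le3a$ and $d(z,v)\le3a$. Define the *profile distance*
$$\rho(u,v)=\frac1n\sum_{y\in V}\Big(|d(y,u)-d(y,v)|+|d(u,y)-d(v,y)|\Big).$$

---

**Sparsification Phase**

**Input:** $G$, $x$, $q$, $\varepsilon$, $\Lambda$.
**Output:** sets of arcs $F$ and $X$.

A. *Long arcs.* Add all arcs with $x_e>\tau$ to $F$.

B. *Windows.* Apply Lemma 4.2 and add the backward arcs to $F$. Call the parts *windows*, and let $p(v)=i/k$ for $v\in W_i$.

C. *Pivots.* While some vertex $z$ covers at least $n^2/(2q^6)$ pairs that no earlier pivot covers, make $z$ a pivot and add $F_z$ to $F$.

D. *Exceptional arcs.* Let $D_1(u,v)=d(u,v)$ if $u$ and $v$ share a window, and $D_1(u,v)=\infty$ otherwise. Let
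$$D_2(u,v)=d(u,v)+\rho(u,v)+|p(u)-p(v)|.$$
Apply Lemma 4.3 to $(D_1,2\ell\tau)$ and to $(D_2,r)$. Let $X$ be the union of the two resulting sets.

---

*Proof of Lemma 4.1.* Steps A and B each add $O(q^7)\,x(E)$ arcs. There are at most $2q^6$ pivots, so step C adds at most $20q^6x(E)$ arcs. Both $D_1$ and $D_2$ are quasi-metrics, and Lemma 4.3 gives the bound on $x(X)$.

Suppose that $P$ is a path in $G-F$ for a demand $(s,t)$, and that $x(P\cap X)<1/300$. We derive a contradiction. Call the arcs of $P$ outside $X$ *good*. The *$X$-length* of a subpath is the total length of its arcs in $X$. Note that $P$ visits windows in increasing order, and all its arcs have length at most $\tau$.

**Claim 4.4.** *If a subpath of $P$ from $u$ to $v$ lies in one window and has $X$-length $\xi$, then $d(u,v)\le2\xi+16\ell^2\tau$.*

*Proof.* This is immediate for a tight window. In a light window, split the good arcs of the subpath into groups of $2\ell$ consecutive ones, leaving fewer than $2\ell$ over. Each group, and the leftover, has length at most $2\ell\tau$.

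The endpoints of the arcs of a full group cannot form a $(D_1,2\ell\tau)$-chain, since its center would be heavy in the window. So some two consecutive arcs of the group are separated by a piece of $P$ of length more than $2\ell\tau$. This piece consists of arcs of $X$, and different groups give disjoint pieces. Hence the good arcs have total length at most $\xi+2\ell\tau$. □

**Claim 4.5.** *There are good arcs $(u_1,v_1),\dots,(u_M,v_M)$, in this order on $P$, whose tails lie in distinct windows, such that the sequence $u_1,v_1,\dots,u_M,v_M$ has total $d$-length at most $a$ and total $D_2$-length at most 5.*

*Proof.* For each window that contains the tail of a good arc, take the first such arc. This gives arcs $(u_i,v_i)$ for $1\le i\le J$. Put $u_{J+1}=t$, and let $\xi_i$ be the $X$-length of $P$ between $v_i$ and $u_{i+1}$. That subpath consists of three pieces, each possibly empty: a piece inside the window of $u_i$, one arc leaving that window, and arcs of $X$. By Claim 4.4,
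$$d(u_i,v_i)+d(v_i,u_{i+1})\le2\xi_i+\delta.$$
Before $u_1$, the path uses only arcs of $X$. Thus $1=d(s,t)\le2/300+J\delta$, which gives $J\ge M$. The sequence formed by the first $M$ arcs has $d$-length at most $2/300+M\delta\le a$.

Fix $y\in V$. In a step from $w$ to $w'$, the function $d(y,\cdot)$ increases by at most $d(w,w')$. Its total increase along the sequence is therefore at most $a$. As it takes values in $[0,1]$, its total variation is at most $1+2a$. The same bound holds for $d(\cdot,y)$, with decreases in place of increases. So the sequence has $\rho$-length at most $2+4a$. Finally, $p$ is non-decreasing along $P$ and changes by at most 2 in total. The $D_2$-length is at most $4+5a\le5$. □

We now find large sets of vertices near this sequence. Split its $M$ arcs into $\lfloor M/(2\ell)\rfloor$ groups of $2\ell$ consecutive arcs. At most $5/r=M/(8\ell)$ steps have $D_2$-length more than $r$. So at least $M/(4\ell)$ groups are $(D_2,r)$-chains. Put $r'=2\ell r$. By Lemma 4.3, the center $c$ of each of these chains satisfies
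$$|N(c)|\ge h,\qquad\text{where }N(c)=\{z:D_2(z,c)\le r'\}.$$

The centers lie in distinct windows, because $p(v_i)\le p(u_{i+1})<p(u_{i+2})\le p(v_{i+2})$. Keep every $(\lfloor2r'k\rfloor+1)$-th center. The $p$-values of the kept centers differ by more than $2r'$, so their sets $N(c)$ are disjoint.

We have $M=\Theta(q^7/\ell^2)$ and $r'=\Theta(\ell^4/q^7)$. Hence $\Omega(q^6/\ell^7)$ centers are kept. Split them into four consecutive blocks of nearly equal size, and let $U_0,U_1,U_2,U_3$ be the unions of the sets $N(c)$ over these blocks. Then $|U_b|=\Omega(n/(q^2\ell^7))$. For $q\ge q_*$ and each $b$, we get
$$|U_b|\ge n/q^3,\qquad r'\le a,\qquad r'n/a\le|U_b|/10.\tag{5}$$

For $z\in U_b$, let $c(z)$ be the kept center with $z\in N(c(z))$. Then $d(z,c(z))\le a$ and $\rho(z,c(z))\le r'$. By Markov's inequality, all but at most $r'n/a$ vertices $y$ satisfy
$$d(y,z)\le d(y,c(z))+a\quad\text{and}\quad d(c(z),y)\le d(z,y)+a.\tag{6}$$

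Let $y\in U_b$ and $z\in U_{b+1}$. Since $c(y)$ precedes $c(z)$ in the sequence, we have $d(y,c(z))\le d(y,c(y))+d(c(y),c(z))\le2a$. With (5) and (6), this gives:

$(\ast)$ *For every $z\in U_{b+1}$, at least $9/10$ of the vertices $y\in U_b$ have $d(y,z)\le3a$.*

By averaging, for each $b\le2$ there is a vertex $y_b\in U_b$ such that $d(y_b,w)\le3a$ for at least $9/10$ of the vertices $w\in U_{b+1}$.

Apply the second inequality of (6) with $z=y_0$. It shows that at least $8/10$ of the vertices $w\in U_1$ have $d(c(y_0),w)\le4a$, and hence $d(u_1,w)\le5a$. Define
$$A=\{w\in U_1:d(u_1,w)\le5a,\ d(w,y_2)\le3a\},\qquad B=\{w'\in U_3:d(y_2,w')\le3a\}.$$
By $(\ast)$ with $z=y_2$, we have $|A|\ge0.7|U_1|$. Also $|B|\ge0.9|U_3|$.

The vertex $y_2$ covers all of $A\times B$, and $|A||B|>n^2/(2q^6)$. Since step C has stopped, some pair $(w,w')\in A\times B$ is covered by a pivot $\pi$. Then
$$d(u_1,\pi)\le5a+3a<\tfrac15,\qquad d(\pi,v_M)\le3a+d(w',c(w'))+d(c(w'),v_M)\le5a<\tfrac15.$$
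Both $u_1$ and $v_M$ lie on $P$, and $P$ avoids $F_\pi$. This contradicts Lemma 2.1. □

### 4.2 Constructing the Windows

*Proof of Lemma 4.2.* Give each vertex $v$ the weight $\omega(v)=x(E)/n+\sum_{e\ni v}x_e$. The total weight is $3x(E)$. Start with the single part $V$, and repeatedly split a part $W$ that is neither light nor tight, as follows.

Let $v$ be heavy in $W$, and let $B(t)=\{u\in W:d(v,u)\le t\}$. Then $\omega(B(\Delta))\ge x(E)/k$. Divide $[\Delta,2\Delta]$ into $L=\lceil\log3k\rceil$ equal intervals. One of them, $[t_0,t_1]$, satisfies $\omega(B(t_1))\le2\omega(B(t_0))$.

For $t$ uniform in $[t_0,t_1]$, an arc $e$ goes from $B(t)$ to $W\setminus B(t)$ with probability at most $Lx_e/\Delta$, and only if its tail is in $B(t_1)$. So we can find a ball $B^+=B(t)$ with at most $(2L/\Delta)\,\omega(B^+)$ arcs going to $W\setminus B^+$. Symmetrically, we find a ball $B^-=\{u\in W:d(u,v)\le t'\}$, with $t'\le2\Delta$, that has at most $(2L/\Delta)\,\omega(B^-)$ arcs coming from $W\setminus B^-$. There are three cases.

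- If $|B^+|\le|W|/2$, replace $W$ by the sequence $(W\setminus B^+,\,B^+)$, and charge the vertices of $B^+$.
- Otherwise, if $|B^-|\le|W|/2$, replace $W$ by $(B^-,\,W\setminus B^-)$, and charge the vertices of $B^-$.
- Otherwise, replace $W$ by $(W\setminus B^+,\,B^+\cap B^-,\,B^+\setminus B^-)$, omitting empty sets, and charge all vertices of $W$. The middle part is tight, and the other two have fewer than $|W|/2$ vertices.

In each case, charging $(4L/\Delta)\,\omega(u)$ to each charged vertex $u$ pays for the new backward arcs. A charged vertex moves to a tight part or to a part of at most half the size. Parts with fewer than $h=n/k$ vertices are light, so each vertex is charged at most $1+\log k$ times. This gives the bound on the number of backward arcs.

Finally, while two consecutive parts together have fewer than $h$ vertices, merge them. A merged part is light, and merging creates no backward arcs. At the end, any two consecutive parts together have at least $h$ vertices, so $m\le2k+1$. □

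## 5 Structural Properties of Spread Solutions

We first check that random arcs are spread.

**Lemma 5.1.** *With probability $1-o(1)$, all $A,B\subseteq V$ satisfy*
$$|E_R\cap(A\times B)|\le2\varepsilon|A||B|+3(|A|+|B|)\ln n.$$

*Proof.* By (1), a fixed pair of non-empty sets fails with probability at most $n^{-3(|A|+|B|)}$. A union bound gives a total failure probability of at most $\sum_{i,j\ge1}n^{-2(i+j)}=o(1)$. □

We now prove Lemma 4.3, which plays the role that geometric expansion plays in [14].

*Proof of Lemma 4.3.* Call a chain *bad* if its center is not $(D,2\ell r)$-heavy. We assign weights to bad chains so that the load on each arc $e$, counted with multiplicity, is at most $x_e$. Let $X$ be the set of arcs whose load equals $x_e$.

While some bad chain has no arc in $X$, raise its weight until one of its arcs joins $X$. Such a chain can be found by dynamic programming, and there are at most $|E|$ rounds. At the end, every bad chain has an arc in $X$, and $x(X)\le2\ell Y$, where $Y$ is the total weight.

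Put $f=2\varepsilon h$. If $Y\le4\ell nf$, we are done. Suppose that $Y>4\ell nf$. We find a pair violating (2).

Let $\varphi_j(v)$ be the total weight of the remaining chains whose $j$-th vertex is $v$. While $0<\varphi_j(v)<f$ for some $j$ and $v$, discard all those chains. Each pair $(j,v)$ is processed at most once, so some chain of positive weight survives. Let $c$ be its center.

Since $c$ is not heavy, one of its two balls of radius $2\ell r$ has fewer than $h$ vertices. Assume that it is $\{u:D(c,u)\le2\ell r\}$. The other case is symmetric and uses positions $2\ell,2\ell-1,\dots,1$, which also span $\ell$ arcs.

Let $S_{2\ell}=\{c\}$. For $2\ell\le j<4\ell$, let $S_{j+1}$ be the set of $(j+1)$-th vertices of the surviving chains whose $j$-th vertex is in $S_j$. All these sets lie in the ball, so $|S_j|<h$. The numbers $Y_j=\sum_{v\in S_j}\varphi_j(v)$ are non-decreasing in $j$, and $|S_j|\le Y_j/f$.

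For odd $j$, each chain counted in $Y_j$ uses an arc from $S_j$ to $S_{j+1}$. If (2) holds for this pair, then
$$Y_j\le x(S_j,S_{j+1})\le\varepsilon h\frac{Y_j}f+2\Lambda\frac{Y_{j+1}}f=\frac{Y_j}2+\frac{\Lambda}{\varepsilon h}Y_{j+1}.$$
Hence $Y_{j+1}\ge\frac{\varepsilon h}{2\Lambda}Y_j$. There are $\ell$ such odd indices, so (3) gives
$$x(E)\ge Y_{4\ell}>n^2f\ge2\varepsilon n^2.$$
But (3) also implies $2\Lambda\le\varepsilon n$, so (2) for $(V,V)$ gives $x(E)\le2\varepsilon n^2$. Therefore either $(V,V)$ or one of the pairs $(S_j,S_{j+1})$ is violated. □

## 6 Polynomial Noise Degree Is Necessary

**Theorem 6.1.** *For every $C\ge1$ there is a $\beta_0>0$ such that the following holds for each constant $\beta\in(0,\beta_0]$. Suppose that a randomized polynomial-time algorithm, for $\varepsilon=n^{\beta-1}$ and against every adversary, finds a multicut of size at most $C\varepsilon n^2$ with probability at least $2/3$. Then $NP\subseteq BPP$. This holds both in the model of Definition 1.1 and in the oblivious model of Definition 7.1.*

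We reduce from weighted vertex cover in $k$-partite $k$-uniform hypergraphs. Sachdeva and Saket [17] proved that, for every constant $k\ge4$ and $\eta>0$, the gap version of this problem with gap $k/2-1+1/(2k)-\eta$ is NP-hard. In particular, it is NP-hard to distinguish instances that have a cover of weight at most 1 from instances in which every cover has weight at least $k/4$. We may cap all weights at $k/4$.

Take $k$ disjoint copies of such an instance, with the parts shifted cyclically from copy to copy. This turns a SAT formula into a hypergraph $\mathcal H_k$ with vertex weights $w(\cdot)$ such that:

- if the formula is satisfiable, some cover has weight at most 1 in each part;
- otherwise, every cover has weight at least $k^2/4$.

*Proof of Theorem 6.1.* Let $J=\lceil100C\rceil$, $L=2\cdot4^J$ and $\beta_0=1/(6L)$. From one formula, build $\mathcal H_k$ for each *level* $k\in\{4,4^2,\dots,4^J\}$. Let $N$ be a polynomial upper bound on the size and the total weight of these hypergraphs. We may assume that $N$ is large. Put $n=N^{\lceil2/\beta\rceil}$ and $V=\{1,\dots,n\}$, so that $N\le n^{\beta/2}$.

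**Construction.** For each level $k$, let $m_k=\lfloor n/(3k)\rfloor$, and define the intervals
$$I_{k,i}=\{2im_k+1,\dots,(2i+1)m_k\},\qquad0\le i\le k.$$
For each $1\le i\le k$, each $(u,v)\in I_{k,i-1}\times I_{k,i}$, and each vertex $\alpha$ in part $i$ of $\mathcal H_k$, create a *labelled arc* $(u,v,\alpha)$ independently with probability $\varepsilon w(\alpha)$. Let $G$ be the underlying simple digraph.

Arcs of level $k$ have $m_k<v-u<3m_k$, so each pair of vertices is used by at most one level. All arcs go from smaller to larger vertices. Hence a path has at most $k$ arcs of level $k$, and at most $L$ arcs in total.

A *hyperedge path* is a path of labelled arcs of one level $k$, from $I_{k,0}$ to $I_{k,k}$, whose labels form a hyperedge of $\mathcal H_k$. Make $(s,t)$ a demand if there is exactly one path of labelled arcs from $s$ to $t$, and it is a hyperedge path. Since $L$ is constant, the construction takes polynomial time.

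**Satisfiable formulas.** Fix a cover of each $\mathcal H_k$ with weight at most 1 in each part. Let $R$ be the set of pairs that carry a label from these covers, and let $H$ be the set of pairs that carry some other label. Then $G=H\cup R$. The pairs belong to $R$ independently of each other and of $H$, each with probability at most $\varepsilon$. The unique labelled path of a demand contains a cover label, so no demand is connected in $H$. Thus, conditioned on $H$, the instance comes from the oblivious model.

It also comes from the model of Definition 1.1. Take $\preceq$ to be reachability in $H$. The adversary thins $E_R$ at random to obtain $R\cap E_K$, and samples the rest of the construction herself. In either model, the algorithm finds a multicut of size at most $C\varepsilon n^2$ with probability at least $2/3$.

**Unsatisfiable formulas.** We show that, with probability $1-o(1)$, no such multicut exists.

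Let $Z$ be the set of labelled arcs that lie on a cycle of length at most $2L$, where we ignore directions and count two parallel arcs as a cycle. Each pair carries at most $\varepsilon N$ labelled arcs in expectation. So
$$\mathbb E|Z|\le\sum_{j=2}^{2L}j(\varepsilon nN)^j=O(n^{3\beta L})=O(\sqrt n),$$
and $|Z|\le n$ with probability $1-o(1)$.

Given a multicut $F$, let $F'$ consist of $Z$ and all labelled arcs on pairs of $F$. Then $|F'|\le|F|+|Z|$. Moreover, $F'$ meets every hyperedge path: either its ends form a demand, or there is a second labelled path with the same ends, and then it contains an arc of $Z$.

Fix a level $k$. A *state assignment* gives each vertex $v\in\bigcup_iI_{k,i}$ a set $S(v)$ of hyperedges, where $S(v)$ contains all hyperedges for $v\in I_{k,0}$ and none for $v\in I_{k,k}$. Call a triple $(u,v,\alpha)$ with $(u,v)\in I_{k,i-1}\times I_{k,i}$ *forced* if $\alpha$ is the $i$-th vertex of some hyperedge in $S(u)\setminus S(v)$.

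For any choice of vertices $v_i\in I_{k,i}$, $0\le i\le k$, every hyperedge leaves the state at some step. So the labels forced on the pairs $(v_{i-1},v_i)$ form a cover, of weight at least $k^2/4$. Averaging over the choices, the forced triples have total weight at least $m_k^2k^2/4\ge n^2/40$.

By the Chernoff bound, at least $\varepsilon n^2/80$ forced triples are present as labelled arcs, except with probability $e^{-\varepsilon n^2/320}$. There are at most $2^{Nn}$ state assignments, and $N=o(\varepsilon n)$. So with probability $1-o(1)$, the bound holds for all levels and all state assignments.

The set $F'$ defines a state assignment. For $v\in I_{k,i}$, let $S(v)$ contain a hyperedge $(\alpha_1,\dots,\alpha_k)$ if some path of level $k$ from $I_{k,0}$ to $v$ avoids $F'$ and has labels $\alpha_1,\dots,\alpha_i$. Every present triple that is forced by this assignment belongs to $F'$. Summing over the levels,
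$$|F|\ge J\varepsilon n^2/80-n>C\varepsilon n^2.$$

Hence we can decide SAT with bounded error by testing whether the algorithm returns a multicut of size at most $C\varepsilon n^2$. □

## 7 Second Model: An Oblivious Adversary

**Definition 7.1.** *The adversary fixes a digraph $H$ and probabilities $\varepsilon_{uv}\le\varepsilon$. Each ordered pair $(u,v)$ of distinct vertices is placed in $R$ independently with probability $\varepsilon_{uv}$, and $G=H\cup R$. After seeing $G$, the adversary picks any demands $(s,t)$ such that $H$ has no path from $s$ to $t$.*

**Theorem 7.2.** *In this model, a randomized polynomial-time algorithm that is given $G$, the demands and $\varepsilon$ finds a multicut of size $O((\varepsilon n^2+n\log n)\log^{3/2}n)$ with probability $1-o(1)$.*

We use the rounding by jumps described in Section 1.3. The difficulty is that an order computed from $G$ depends on $R$. We avoid this by computing two orders, each from a random half of the arcs.

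*Proof.* Let $\Gamma=2\varepsilon n+2\ln n$. By (1), with probability $1-o(1)$ all in-degrees and out-degrees of $R$ are at most $\Gamma$. Color each ordered pair 1 or 2 uniformly at random, and let $G_i$ consist of the arcs of $G$ that have color $i$.

**Two ordered partitions.** The directed edge expansion of a digraph on a vertex set $W$ is the minimum, over non-empty $S\subsetneq W$, of the number of arcs from $S$ to $W\setminus S$ divided by $\min(|S|,|W\setminus S|)$. The algorithm of [2] finds a set $S$ whose ratio is within a factor $\alpha=O(\sqrt{\log n})$ of this minimum.

For each $i$, start from the single part $V$. Whenever this algorithm finds a set $S$ of ratio at most $\alpha\Gamma$ in $G_i[W]$ for a part $W$, replace $W$ by $(W\setminus S,\,S)$. Call the final ordered partition $\mathcal P_i$. Charging each split to its smaller side shows that $\mathcal P_i$ has at most $\alpha\Gamma n\log n$ backward arcs in $G_i$.

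Every final part with at least two vertices has expansion more than $\Gamma$. Each of its directed cuts therefore contains an arc outside $R$. So every part is strongly connected in $H$.

Now condition on $G$. If an ordered partition has $b\ge32n\ln n$ backward arcs in $G$, then fewer than $b/4$ of them have color $i$ with probability at most $e^{-b/16}\le n^{-2n}$. There are at most $n^n$ ordered partitions. So with probability $1-o(1)$, both $\mathcal P_1$ and $\mathcal P_2$ have $O(\alpha\Gamma n\log n)$ backward arcs in $G$. Delete all these arcs.

**Rounding.** If $v$ lies in part $W$ of $\mathcal P_i$, and the earlier parts contain $n'$ vertices, let $p_i(v)=(n'+|W|/2)/n$. For each remaining arc, put
$$g(u,v)=\tfrac12\sum_{i=1}^2\big(p_i(v)-p_i(u)\big)\ge0.$$
The sum of $g$ along any path is less than 1.

Call an arc *eligible* if it goes to a strictly later part in both partitions. Among the fractional multicuts supported on eligible arcs, find one that minimizes $\sum_ex_e/g(e)$. Delete every eligible arc with $x_e\ge g(e)$. Every demand path contains such an arc, and the number of deleted arcs is at most the LP value.

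**The LP value.** Let $R^*$ be the set of remaining arcs $(u,v)$ such that $H$ has no path from $u$ to $v$. These arcs lie in $R\setminus H$ and form a multicut of the remaining graph. They are eligible, because the parts are strongly connected in $H$. Thus the LP value is at most
$$\sum_{e\in R^*}\frac1{g(e)}\le Y:=\sum_{i=1}^2\ \sum_{\substack{(u,v)\in R\setminus H\text{ of color }3-i\\p_i(u)<p_i(v)}}\frac2{p_i(v)-p_i(u)}.$$

The function $p_i$ depends only on $G_i$ and on independent random bits. Conditioned on $G_i$, a pair outside $H$ lies in $R$ and has color $3-i$ with probability at most $(\varepsilon/2)/(1-\varepsilon/2)\le\varepsilon$.

Rank the vertices in a linear order that refines $\mathcal P_i$. If $u$ and $v$ lie in different parts and their ranks differ by $j$, then $|p_i(v)-p_i(u)|\ge j/(2n)$. Therefore
$$\mathbb EY\le2\varepsilon\sum_{j=1}^nn\cdot\frac{4n}j=O(\varepsilon n^2\log n).$$
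By Markov's inequality, $Y\le\varepsilon n^2\log^{3/2}n$ with probability $1-o(1)$. Adding the backward arcs gives the stated bound. □
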